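# Sample Selection over a Whole Finite Field Is NP-Hard: Decoding Full-Length Reed–Solomon Codes in Every Characteristic

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selecting a sample that reproduces the moments of a population is NP-hard, but the known proof uses a specially designed population with exponentially large values. Over finite fields, a closely related problem is the decoding of Reed–Solomon codes. The published NP-hardness proofs for it also need a designed population inside a very large field.**

**We show that the population can be the whole field. Fix any prime $p$, including $p=2$, and any rational rate in $(0,1)$, and let $q$ range over the powers of $p^{400}$. Then maximum-likelihood decoding of the Reed–Solomon codes of lengths $q$ and $q-1$ over $\mathbb F_q$ is NP-complete under deterministic reductions. It is NP-hard even to approximate the distance to the code within an additive error $q^{1/5000}$.**

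## I. Introduction to the problem

Gamez, Modave, and Kosheleva [1] proved that it is NP-hard to select a sample whose moments are closest to those of the population. Their population is built to encode a subset sum instance, and it contains the values $2,4,\dots,2^m$. This leaves open whether selection stays hard when the values are small and the population is an ordinary one.

Over a finite field, this is a basic question of coding theory. Let $g$ be a monic polynomial of degree $n$. A polynomial of degree less than $n-d$ agrees with $g$ on a sample of $n$ points exactly when this sample has the same first $d$ elementary symmetric functions as the roots of $g$. In characteristic larger than $d$, this means the same first $d$ moments. Finding a low-degree polynomial with the largest agreement with given data is *maximum-likelihood decoding* of a Reed–Solomon code. In the standard codes, the population of evaluation points is the whole field, with or without zero.

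Guruswami and Vardy [2] proved that decoding is NP-hard for designed evaluation points in an exponentially large field. Gandikota, Ghazi, and Grigorescu [3] used moment matching to extend this to radii about $\log L/\log\log L$ below the covering radius, where $L$ is the length. Wan and Zhang [4] reached $L^\alpha$ for every $\alpha<1/2$, still with designed points and superpolynomial fields. They list polynomial-size fields and full-length codes as open cases. For full-length codes, Cheng and Wan [5], [6] gave reductions from the discrete logarithm problem.

In this paper, we prove deterministic NP-hardness for full-length codes, at every fixed rate and in every fixed characteristic, over the fields whose degree is a multiple of 400.

*Comment.* Several ingredients come from earlier work.

- Received words given by rational functions, analyzed by character sums, come from [5], [6].
- A pool of auxiliary points that completes the moments, but is invisible modulo a subspace, is used in [4].
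- The use of set cover follows [7].
- Lemma 3 adapts Ihara's comparison of point counts over two fields [12].
- Lemma 4 is in the spirit of the shifting method [13].

## II. Towards an exact formulation

**Definition 1.** *By a* standard population*, we mean $\mathcal D=\mathbb F_q$ or $\mathcal D=\mathbb F_q^*$. By a* word*, we mean a function $y:\mathcal D\to\mathbb F_q$. The* Reed–Solomon code *of dimension $k$ consists of the words given by polynomials of degree less than $k$.*

**Definition 2.** *A sample $I\subseteq\mathcal D$* fits *$y$ if some polynomial of degree less than $k$ agrees with $y$ on $I$. The* distance *$\operatorname{dist}(y)$ is $|\mathcal D|$ minus the largest size of a fitting sample.*

*Comment.* Every sample of size $k$ fits, so $\operatorname{dist}(y)\le|\mathcal D|-k$. This bound is the covering radius.

**Definition 3.** *Fix a prime $p$, a rational $R\in(0,1)$, and one of the two kinds of standard population. In the* decoding problem*, we are given:*

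- *a field $\mathbb F_q$, where $q$ is a power of $p^{400}$;*
- *a word $y$, as a table of values;*
- *an integer $\Delta$.*

*We must decide whether $\operatorname{dist}(y)\le\Delta$ for the code of dimension $k=\lfloor Rq\rfloor$.*

## III. Main results

**Proposition 1.** *For every $p$, every $R$, and both kinds of standard population, the decoding problem is NP-complete under deterministic polynomial-time many-one reductions.*

**Proposition 2.** *In the same setting, and under the same reductions, it is NP-hard to distinguish $\operatorname{dist}(y)\le\Delta$ from $\operatorname{dist}(y)>\Delta+2q^{1/5000}$. This holds even when both thresholds are at least $q^{21/40}/4$ below the covering radius.*

## IV. Proof of Propositions 1 and 2

### A. Main idea: hiding a small population in a subfield

We first encode set cover as a moment problem for a population $A$ in a small subfield. We then build a word on all of $\mathbb F_q$, where $q=r^2$, that prescribes somewhat more than $\sqrt q$ statistics of a sample.

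Certain combinations of these statistics receive no contribution from points outside $\mathbb F_r$. They enforce the moment problem on $A$. The main work is to show that the points outside $\mathbb F_r$ can correct everything else. Weil's bound alone does not give this, since it is trivial for more than $\sqrt q$ statistics.

### B. Known results and notation

For a monic $\mathfrak m\in\mathbb F_q[X]$, let

$$G(\mathfrak m,d)=(\mathbb F_q[X]/\mathfrak m)^*\times(1+u\mathbb F_q[u])/(u^{d+1}).$$

The *class* of a monic $f$ coprime to $\mathfrak m$ is $(f,\;u^{\deg f}f(1/u))\in G(\mathfrak m,d)$. Characters are extended by zero to the other monic polynomials. We use three known facts.

**(F1)** [7], [8]. Given a set system and an integer $t$, it is NP-hard to distinguish the following cases. *Yes:* at most $t$ of the sets partition the universe. *No:* every cover uses more than $10^5t$ sets.

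**(F2)** (Weil; see [9], [10].) For each nontrivial character $\chi$ of $G(\mathfrak m,d)$, there are $\deg\mathfrak m+d-1$ complex numbers $\alpha_i$ with $|\alpha_i|\le\sqrt q$ such that

$$\sum_{x\in\mathbb F_q}\chi(X-x)=-\sum_i\alpha_i,\qquad \sum_{z\in\mathbb F_{q^2}}\chi\big((X-z)(X-z^q)\big)=-\sum_i\alpha_i^2 .$$

Also, a nontrivial additive character sum over $\mathbb F_P$ of a polynomial of degree $j$ prime to $p$ has absolute value at most $j\sqrt P$.

**(F3)** [11]. A nonzero function on $\mathbb F_P^m$ of total degree at most $a(P-1)+b$, where $a<m$ and $0\le b<P-1$, has at least $(P-b)P^{m-a-1}$ nonzero values.

Take an instance of (F1), with every element in some set. Let $N_0$ bound its numbers of sets and elements and its parameter $t$, and let $N_0$ exceed a large constant depending on $p$ and $R$. Replace the instance by $N_0$ disjoint copies. We get sets $C_1,\dots,C_{N_1}$ on the universe $\{1,\dots,N_2\}$, with $2\le N_1,N_2\le N:=N_0^2$ and $N_0\le t\le N$.

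Let $M=2N+9$, and let $P=p^\kappa$ be the least power of $p$ exceeding $M^6$. Put

$$Q=P^{10},\quad r=P^{200},\quad q=r^2,\quad K=\mathbb F_Q,\quad\Omega=\mathbb F_q\setminus\mathbb F_r,\quad s=X^r-X.$$

Let $w=2$ for odd $p$ and $w=3$ for $p=2$, and put

$$D=50000N^2,\qquad \ell=\lceil Q/w\rceil+5D,\qquad d=\ell r .$$

Then $D=O(P^{1/3})$, $d+r<P^{210}$, and $t\ge q^{1/5000}$. Since $q$ is polynomial in $N$, all fields and generators can be found by exhaustive search. Estimates below use freely that $P$ is large.

We write $\bar x=x^r$, and fix $\theta\in\mathbb F_q$ with $\theta+\bar\theta=1$. A bar over a polynomial acts on its coefficients. By $\operatorname{Tr}$ we mean the trace from $\mathbb F_q$ to $\mathbb F_p$. Finally, $e(z)=\exp(2\pi iz/p)$ and $\pi_j(Z)=\sum_{a\in Z}a^j$.

### C. A counting lemma

**Lemma 1.** *Let $g_1,\dots,g_L$ belong to a finite abelian group $G$, and let $0<n<L$ and $\rho=n/L$. Call a character* flat *if it takes the same value on all $g_i$. Assume that:*

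- *every non-flat $\chi$ satisfies $\sum_i|\chi(g_i)-c|^2\ge\Theta$ whenever $|c|=1$;*
- *$(L+1)|G|\exp(-\rho(1-\rho)\Theta/2)<1$.*

*If $\tau\in G$ satisfies $\chi(\tau)=\chi(g_1)^n$ for all flat $\chi$, then $\tau=\prod_{i\in I}g_i$ for some $I$ of size $n$.*

*Proof.* Put each index into $I$ independently with probability $\rho$. The probability of success is

$$\frac1{|G|}\sum_\chi\overline{\chi(\tau)}\int_{|c|=1}c^{-n}\prod_i\big(1-\rho+\rho c\chi(g_i)\big),$$

with the uniform probability measure on the circle. Each flat character, including the trivial one, contributes $\Pr(|I|=n)\ge1/(L+1)$ to the sum. For $|z|=1$ we have $|1-\rho+\rho z|^2=1-\rho(1-\rho)|1-z|^2$. Hence each other character contributes at most $\exp(-\rho(1-\rho)\Theta/2)$ in absolute value, and the sum is positive. ∎

### D. Reduction, first stage: a population in a small field

**Lemma 2.** *One can construct in polynomial time disjoint nonempty sets $A,H\subseteq K^*$ with the following properties.*

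*(a) For a yes-instance, some $Z\subseteq K\setminus H$ has $|Z\setminus A|\le t$ and $\pi_j(Z\cup H)=0$ for $0\le j\le16D$.*

*(b) Let $Z\subseteq A$, and let $\mu\in\mathbb F_r[X]$ be nonzero of degree $L\le16N$. If $\sum_{a\in Z\cup H}\mu(a)a^j=0$ for $0\le j\le D$, then the universe has a cover by at most $3600L$ sets.*

*Proof.* **Equations.** For $1\le x\le N_1$ and $1\le y\le N_2$, introduce unknowns $V_{xy},V'_{xy},U_{xy},S'_{xy},S_{xy}$, of *types* $1,\dots,5$ respectively. The unknown $U_{xy}$ exists only if $y\in C_x$, and $S'_{xy},S_{xy}$ exist only if $x<N_1$. There are five *kinds* of equations:

1. $V_{xy}+V'_{xy}=1$;
2. $V'_{xy}+V_{x,y+1}=1$, for $y<N_2$;
3. $V'_{xy}+U_{xy}=1$, for $y\in C_x$;
4. $S_{x-1,y}+U_{xy}+S'_{xy}=1$, with nonexistent unknowns omitted;
5. $S'_{xy}+S_{xy}=1$, for $x<N_1$.

Kinds 1–3 give $U_{xy}=V_{x1}$. Subtracting the equations of kind 5 from those of kind 4 gives $\sum_xU_{xy}=1$.

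**Positions.** Let $b_{l,i}$ ($0\le l\le5$, $i\in\mathbb Z/10$) be a basis of $\mathbb Z^{60}$. Define

$$\begin{aligned}
v(V_{xy})&=x(b_{4,5}-b_{5,5}+b_{5,4}-b_{4,4})+y(b_{1,1}-b_{2,1}+b_{2,2}-b_{1,2}),\\
v(V'_{xy})&=v(V_{xy})+b_{1,1}-b_{2,1},\qquad v(U_{xy})=v(V'_{xy})+b_{2,3}-b_{3,3},\\
v(S'_{xy})&=v(U_{xy})+b_{3,4}-b_{4,4},\qquad v(S_{xy})=v(S'_{xy})+b_{4,5}-b_{5,5}.
\end{aligned}$$

For distinct unknowns $\nu,\nu'$ of types $l,l'$, we have $v(\nu)+b_{l,i}=v(\nu')+b_{l',i}$ exactly when they occur together in an equation of kind $i$. One direction follows by substitution. Conversely, equality forces $l\ne l'$. Comparing the coordinates $(l,i)$ and $(l',i)$ shows that both types occur in kind $i$. The indices then match, because the vectors multiplying $x$ and $y$ are independent.

**Field elements.** Let $\gamma$ generate $K^*$, let $\sigma(z)=z^P$, and put

$$[v]=\gamma^{\sum v_{l,i}M^lP^i},\qquad\beta_l=[b_{l,0}].$$

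Since $M^6<P$, the map $v\mapsto[v]$ is injective on vectors with entries at most $N+4$ in absolute value. All vectors below are of this size. The map $\sigma$ shifts the index $i$ by one.

For an unknown $\nu$ of type $l$, let $\xi_\nu=\gamma[v(\nu)]$. Its ten *cells* are

$$a_{\nu,i}=\beta_l\,\sigma^{-i}(\xi_\nu),\qquad\text{so that}\quad\sigma^i(a_{\nu,i})=[b_{0,0}+v(\nu)+b_{l,i}].$$

Two cells coincide exactly when they have the same $i$ and their unknowns share an equation of kind $i$. So each equation has its own cell, and we let $H$ be the set of these cells. There are at most $50N^2$ cells in all.

Call the cells $a_{V_{x1},6}$ *marked*. Let $A$ consist of the unmarked cells outside $H$ and the five sets $\beta_l\mathbb F_P^*$, $1\le l\le5$. These five sets are disjoint and contain no cell, because no quotient $\beta_l/\beta_{l'}$ ($l\neq l'$) or $a_{\nu,i}/\beta_l$ is fixed by $\sigma$.

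**Proof of (a).** A partition gives a 0–1 solution of the equations, with $V_{xy}=1$ for the chosen sets $C_x$ and $S_{xy}=\sum_{x'\le x}U_{x'y}$. Let $W$ be the set of all cells of the unknowns equal to 1. Each such cell occurs once, and $H\subseteq W$. Therefore

$$\pi_j(W)=\sum_l\beta_l^jm_{l,j},$$

where $m_{l,j}\in\mathbb F_P$ is a sum of traces $\operatorname{Tr}_{K/\mathbb F_P}(\xi_\nu^j)$. In particular, $m_{l,pj}=m_{l,j}^p$.

Apply Lemma 1 to the vectors $(x^j)_{j\le16D,\;p\nmid j}$ with $x\in\mathbb F_P^*$. By (F2), only the trivial character is flat, and we can take $\Theta=P$. So there are sets $Y_l\subseteq\mathbb F_P^*$, of any prescribed sizes in $[P/4,3P/4]$, with $\pi_j(Y_l)=-m_{l,j}$ for $1\le j\le16D$. Choose the sizes so that $p$ divides $|W|+\sum_l|Y_l|$, and take

$$Z=(W\setminus H)\cup\bigcup_l\beta_lY_l.$$

Its only elements outside $A$ are the marked cells of the chosen sets.

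**Proof of (b).** Let $W$ be the set of cells in $Z\cup H$. For $0\le j\le D$, the numbers $\pi_j(Z\cup H)$ agree with a sequence $E_j$ that satisfies a linear recurrence of order $L$. Moreover,

$$\pi_j(W)-E_j\in\sum_l\beta_l^j\,\mathbb F_P .$$

Fix a kind $i_0$. Let $\Gamma_j$ be the $6\times6$ determinant with rows

$$\big(\sigma^i\pi_j(W),\ \sigma^i\beta_1^j,\ \dots,\ \sigma^i\beta_5^j\big),\qquad i\in\{i_0,6,7,8,9,10\}.$$

For $j\le D$, column operations replace $\pi_j(W)$ by $E_j$. So in this range, $\Gamma_j$ agrees with a recurrent sequence of order at most $720L$.

On the other hand, $\Gamma_j=\sum_c\lambda_cc^j$ with at most $36000N^2$ distinct bases $c\in K^*$. Since $D\ge36000N^2+720L$, the two sequences agree for all $j$. Hence at most $720L$ coefficients $\lambda_c$ are nonzero.

Now replace each $[v]^j$ in the determinant by a formal monomial $B^v=\prod B_{l,i}^{v_{l,i}}$. By injectivity, the resulting Laurent polynomial over $\mathbb F_p$ has at most $720L$ terms. We perform two operations, neither of which increases the number of terms.

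First, take the coefficient of $B_{0,0}$. In row $i$, this leaves in the first column the sum $W_i$ of the monomials $B^{v(\nu)+b_{l,i}}$ of the cells $a_{\nu,i}\in W$.

Second, for $1\le l,l'\le5$, set $B_{l,5+l'}$ to 1 if $l=l'$ and to 0 otherwise. The determinant becomes

$$W_{i_0}-\sum_\nu c_\nu B^{v(\nu)+b_{l(\nu),i_0}},$$

where $l(\nu)$ is the type of $\nu$, and $c_\nu\in\{0,1\}$ indicates whether $a_{\nu,5+l(\nu)}\in Z$.

Thus the assignment $(c_\nu)$ violates, modulo $p$, at most $720L$ equations of each kind. It gives every $V_{x1}$ the value 0, since marked cells are not in $A$. For each violated equation of kinds 1–3, choose its set $C_x$. For each violated equation of kinds 4–5, choose any set containing its element $y$. An uncovered $y$ would have all $U_{xy}=0$ and also $\sum_xU_{xy}\equiv1$, which is impossible. ∎

### E. Reduction, second stage: explicit description

Fix $x_0\in\Omega$. Translations preserve the code, so we may assume that $\mathcal D$ is $\mathbb F_q$ or $\mathbb F_q\setminus\{x_0\}$. Put $n=k+d+r-Q$, and

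$$h=\prod_{\beta\in\mathbb F_r\setminus K}(X-\beta),\qquad g=(X-x_0)^{n-(p-1)|H|}\prod_{a\in H}(X-a)^{p-1}.$$

The word is

$$y(x)=\begin{cases}g(x)/h(x),&x\in\Omega\cup A,\\ (g(x)-1)/h(x),&x\in K\setminus A,\\ 0,&x\in\mathbb F_r\setminus K.\end{cases}$$

For $\deg\varphi<k$, let $f=g-h\varphi$. Then $f$ is monic of degree $n$, and its coefficients of $X^n,\dots,X^{n-d}$ are those of $g$. The polynomial $\varphi$ agrees with $y$:

- at $x\in\Omega\cup A$ when $f(x)=0$;
- at $x\in K\setminus A$ when $f(x)=1$;
- at $x\in\mathbb F_r\setminus K$ when $f\equiv g\pmod{(X-x)^2}$.

So the number of agreements is $T-\delta$, where $T=n+r-|A|$ and $\delta\ge0$. We call $\delta$ the *deficiency* of $\varphi$.

### F. Consequences of a close codeword

We show that a deficiency $\delta\le4t$ is impossible for a no-instance. Write $Y=X^r$, and define

$$F_0=\frac{X^Q-X}{s}-\theta+\sum_{a+b=Q-1}c_{ab}X^aY^b ,$$

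where $c_{ab}+\bar c_{ba}=1$. We choose these coefficients as follows.

- For odd $p$, let $c_{ab}$ be $1$, $\theta$, or $0$ according as $b<a$, $b=a$, or $b>a$.
- For $p=2$, with $a$ even and $b$ odd, let $(c_{ab},c_{ba})$ be $(1,0)$ if $b<2Q/3$, and $(0,1)$ otherwise.

On $\Omega$, the first term has relative trace $1-s(x)^{Q-1}$, and $s(x)^{Q-1}=\sum_{a+b=Q-1}x^a\bar x^b$. On $K$, the first term equals 1. Therefore

$$F_0(x)+\overline{F_0(x)}=\begin{cases}0,&x\in\Omega,\\1,&x\in K.\end{cases}\tag{1}$$

Suppose $\varphi$ has deficiency $\delta\le4t$. Let $I$ be its set of agreements in $\Omega\cup A$, and write $f=f_1\prod_{x\in I}(X-x)$. Let $\mu_0\in\mathbb F_r[X]$ be the product of $f_1\bar f_1$ and of the factors $X-\beta$ over all disagreements $\beta\in\mathbb F_r\setminus K$. Then $\deg\mu_0\le2\delta$. For $0\le j\le D$, put

$$F=F_0\cdot\big(\mu_0(X)\mu_0(Y)(\theta X^j+\bar\theta Y^j)\big)^{w-1}.$$

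The second factor takes values in $\mathbb F_r$ on $\mathbb F_q$, and has degree at most $4D$ in each of $X$ and $Y$. For $p=2$, it is a polynomial in $X^2$ and $Y^2$.

By the choice of $c_{ab}$ and $\ell$, the function $F$ is a sum of the following terms:

- a polynomial of degree at most $d$;
- for $p=2$, the square of such a polynomial;
- terms $c_\beta/(X-\beta)$, where $\beta\in\mathbb F_r\setminus K$ is an agreement.

Each term has the same sum over the roots of $f$ as over the roots of $g$, counted with multiplicity in an algebraic closure. For the first two, this follows from Newton's identities. For the third, it follows from $f'(\beta)/f(\beta)=g'(\beta)/g(\beta)$.

Also, $F$ vanishes at all roots of $f_1$, since $\mu_0(X)\mu_0(Y)=\mu_0^{r+1}$ and the poles of $F_0$ are simple. Taking the relative trace and using (1), we obtain, with $Z=I\cap A$,

$$\sum_{a\in Z\cup H}\big(\mu_0(a)^2a^j\big)^{w-1}=0 .$$

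For $p=2$, take the square root. Lemma 2(b), with $\mu=\mu_0^2$, now gives a cover by at most $3600\cdot16t<10^5t$ sets. So the instance is not a no-instance.

### G. General analysis: nearly constant characters

For the converse, we must describe the characters that are nearly constant on $\Omega$. The first lemma will dispose of their part of order prime to $p$.

For a character $\lambda$ of $\mathbb F_q^*/\mathbb F_r^*$, let $\psi_\lambda(f)=\lambda\big(\prod_{\beta\in\mathbb F_r}f(\beta)\big)$.

**Lemma 3.** *Let $d_0\le r/10$, and let $\chi$ be a character of $G(s,d_0)$ different from all $\psi_\lambda$. Then $\big|\sum_{x\in\Omega}\chi(X-x)\big|\le0.78q$.*

*Proof.* Write the sum as $cS$, with $|c|=1$ and $S\ge0$. We have $\overline{s(x)}=-s(x)$ on $\mathbb F_q$. So $\psi_\lambda(X-x)=\lambda(s(x))$ is a constant $\pm1$ on $\Omega$.

Apply (F2) to $\chi\psi_\lambda$, with $L=r+d_0-1$ numbers $\alpha_i$. The identity $\operatorname{Re}z^2=2(\operatorname{Re}z)^2-|z|^2$ and the Cauchy–Schwarz inequality give

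$$\operatorname{Re}\Big(c^{-2}\sum_i\alpha_i^2\Big)\ge2S^2/L-Lq.\tag{2}$$

Now average the second sum in (F2) over $\lambda$. Only the points $z$ with $s(z)^{1+q}\in\mathbb F_r^*$ survive. Writing $z_i=z^{r^i}$, we have

$$s(z)^{1+q}-s(z)^{(1+q)r}=(z_0-z_2)(z_1-z_3),$$

so these points lie in $\mathbb F_q$. Thus the average of the left side of (2) is at most $q$. Hence $S^2\le L(L+1)q/2\le0.605q^2$. ∎

Every function on $\mathbb F_q^*$ with values in $\mathbb F_q$ is uniquely a linear combination of the powers $x^j$, $j\in\mathbb Z/(q-1)$. Its *exponents* are the $j$ with nonzero coefficient. For a *position* $i\in\mathbb Z/400$, put

$$|j|_i=P\cdot\operatorname{dist}\Big(\frac{P^{399-i}j}{q-1},\ \mathbb Z\Big).$$

This quantity is even and subadditive in $j$. If $j\equiv\sum j_iP^i$ with all $|j_i|<P$, then $|j|_i$ is within 1 of the distance from $j_i$ to $P\mathbb Z$.

**Lemma 4.** *Let $\Phi$ be a nonzero function on $\mathbb F_q^*$. Assume that for each of its exponents $j$, we have $|j|_i\le3$ on some 189 cyclically consecutive positions. Then $\Phi$ has more than $P^{234}$ nonzero values.*

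*Proof.* Put $\tau=1200\sqrt P$. We begin with a simpler bound:

$(*)$ Let $a\le211$. If each exponent of a nonzero function has $|j|_i>\tau$ at no more than $a$ positions, then the function has at least $P^{400-a}/3$ nonzero values.

Indeed, multiply the function by $x^{(\lceil\tau\rceil+1)(q-1)/(P-1)}$. Each new exponent has at most $a$ base-$P$ digits exceeding $3\tau$. In coordinates over $\mathbb F_P$, the degree of $x^j$ is at most the digit sum of $j$, hence at most $a(P-1)+P/2$. Now apply (F3) to a nonzero coordinate of the function.

Suppose that $\Phi$ has at most $P^{234}$ nonzero values. Consider the sets

$$\mathcal U=\Big\{\sum_{i=211}^{354}20a_iP^i:0\le a_i<P/40\Big\},\qquad \mathcal V=\Big\{\sum_{i=0}^{181}a_iP^i:0\le a_i<\sqrt P\Big\}.$$

We have $|\mathcal U||\mathcal V|>P^{234}$. So there are polynomials $G_u$, not all zero and with exponents in $\mathcal V$, such that

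$$\sum_{u\in\mathcal U}x^uG_u\Phi=0.$$

Fix $u$ with $G_u\ne0$. We claim that no exponent $j$ of $G_u\Phi$ has both $|j|_0>2\sqrt P$ and $|j|_{165}>2\sqrt P$.

Otherwise, cancellation requires $u+j=u'+j'$, where $u'\ne u$ and $j'$ is an exponent of $G_{u'}\Phi$. Write each of $j,j'$ as an element of $\mathcal V$ plus an exponent of $\Phi$. Both of these exponents of $\Phi$ have size greater than $\sqrt P-3$ at positions 0 and 165. Their runs of 189 small positions therefore lie within $166,\dots,399$, and so contain $211,\dots,354$. On these last positions we get $|u-u'|_i\le8$. But distinct elements of $\mathcal U$ have $|u-u'|_i\ge19$ at one of them. This proves the claim.

The substitution $x\mapsto x^P$ shifts positions. So for every $i$, we obtain a function $G^{(i)}$ such that:

- it has fewer than $P^{182}$ zeros;
- its exponents have size at most $\sqrt P+1$ at every position;
- no exponent of $G^{(i)}\Phi$ has size greater than $2\sqrt P$ at both $i$ and $i+165$.

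By $(*)$, $\Phi$ has at least $P^{189}/3$ nonzero values. Hence $\Phi'=\Phi\prod_iG^{(i)}$ is nonzero.

For an exponent of $\Phi'$, the positions of size greater than $\tau$ lie among 211 consecutive positions, and no two of them differ by 165. These 211 positions contain 46 disjoint pairs $\{i,i+165\}$. So $(*)$ applies with $a=165$. It shows that $\Phi'$, and hence $\Phi$, has at least $P^{235}/3$ nonzero values, a contradiction. ∎

We will use the following special case.

$(**)$ If $\deg F_1<P^{210}$ and $\operatorname{Tr}F_1=c$ outside at most $P^{234}$ points, then $\operatorname{Tr}F_1=c$ on all of $\mathbb F_q$.

Lemma 4 gives this on $\mathbb F_q^*$. The value at zero follows from $\sum_{x\in\mathbb F_q}F_1(x)=0$.

**Lemma 5.** *Let $F=\eta/s+F_1$, where $\eta,F_1\in\mathbb F_q[X]$, $\deg\eta<r$, $\deg F_1\le d$, and $\eta$ vanishes on $K$. Assume that $\operatorname{Tr}F=c$ at all but at most $P^{233}$ points of $\Omega$. Then $\operatorname{Tr}F=c$ on all of $\Omega$. Moreover, for some $\Psi\in\mathbb F_r[X]$ of degree at most $16D$,*

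$$\operatorname{Tr}F(a)=c+\operatorname{Tr}_{\mathbb F_r/\mathbb F_p}\Psi(a)\qquad(a\in K).$$

*Proof.* **Step 1: there are no exceptional points.** Let $\Pi=\prod_{i<200}s^{P^i}$. The function $\operatorname{Tr}F$ is the sum of the terms $F^{p^hP^i}$ with $0\le h<\kappa$ and $0\le i<400$. On $\Omega$, we have $s^{P^{i+200}}=-s^{P^i}$, so

$$F^{p^hP^i}\,\Pi=\pm\Big((sF)^{p^h}s^{P-p^h}\Big)^{P^i}\prod_{\substack{i'<200\\ i'\not\equiv i+1\ (\mathrm{mod}\ 200)}}s^{P^{i'}} .$$

The polynomial in large parentheses has degree less than $P^{211}$. The exponents of the last product, and those of $\Pi$, have base-$P$ digits 0 and 1. The right side vanishes on $\mathbb F_r$. Hence $(\operatorname{Tr}F-c)\Pi$, extended by zero to $\mathbb F_r^*$, satisfies the exponent condition of Lemma 4. It is therefore zero.

**Step 2: an identity for digits.** From now on, digits are taken in base $p$, and $r=p^m$. Let $J$ be the set of residues $p^ij\bmod(q-1)$ with $0\le j\le d$. It contains the exponents of $\operatorname{Tr}F_1-c$.

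Write $\eta=\sum_{\nu=0}^{r-2}\eta_\nu X^{\nu+1}$. For $\omega^{r+1}=1$ and $\omega\ne1$, we have $1/(\omega-1)=\sum_{z=0}^rz\omega^z$. With $\omega=x^{r-1}$, this gives

$$\eta(x)/s(x)=\sum_{\nu,z}\eta_\nu\,z\,x^{\nu+(r-1)z}\qquad(x\in\Omega).$$

If $j=\nu+(r-1)z$, then $z\equiv\nu-j_0\pmod p$, where $j_i$ denotes the $i$-th digit of $j$.

Fix $\nu$. Let $\nu_i=\nu p^{-i}\bmod(r-1)$ and $\alpha_i=\eta_{\nu_i}^{p^i}$, so that $\alpha_0=\eta_\nu$ and $\alpha_{m+i}=\bar\alpha_i$. In the trace of the double sum, the coefficient at $j\equiv\nu\pmod{r-1}$ is a constant minus $\sum_{i<2m}\alpha_ij_i$.

Adding $\operatorname{Tr}F_1-c$ to this trace gives a function supported on $\mathbb F_r^*$. The coefficients of such a function depend only on $j\bmod(r-1)$. So $\sum_i\alpha_ij_i$ is the same for all $j\equiv\nu$ outside $J$.

Put $(\epsilon,\tau)=(1,\nu)$ if $\nu\le(r-1)/2$, and $(\epsilon,\tau)=(-1,r-1-\nu)$ otherwise. Consider pairs $0\le a,b<r$ with $a+b\equiv\tau\pmod{r-1}$. Call such a pair *admissible* if $\epsilon(a+br)\notin J$. Negation modulo $q-1$ complements the digits. Therefore

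$$\Lambda(a,b)=\sum_{i<m}(\alpha_ia_i+\bar\alpha_ib_i)\quad\text{is constant on admissible pairs.}\tag{3}$$

We have three sources of admissible pairs.

*(i)* Fewer than $P^{11}$ pairs are inadmissible, since $J$ has at most $2m(\ell+2)$ elements in each class modulo $r-1$.

*(ii)* Let $\epsilon=-1$ and $\tau<P^{20}$. Every element of $J$ has $190\kappa$ cyclically consecutive zero digits. So a pair is admissible if $a+br$ is nonzero and has fewer than $190\kappa$ nonzero digits.

*(iii)* Let $\epsilon=1$ and $w\ell+3\le\nu<P^{20}$. Then there is an admissible pair with $a+b=\nu$ and $p\nmid b$, for which also $(pa+1)+(pb-1)r\notin J$.

To prove (iii), let $0<a,b<P^{22}$, and let $p^i$ and $p^{i'}$ be the exact powers of $p$ dividing $a$ and $b$. Suppose that a rotation of the digits of $a+br$ is prime to $p$ and at most $d$. It must start at a nonzero digit preceded by $190\kappa$ zeros. So it equals $(a+br)/p^i$ or $(b+ar)/p^{i'}$. Hence $a+br\notin J$ whenever $b\ge p^i\ell$ and $a\ge p^{i'}\ell$.

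If $p$ is odd or $\nu$ is even, choose $b\in\{\ell,\ell+1,\ell+2\}$ with $p\nmid ab$. If $p=2$ and $\nu$ is odd, choose $b\in\{2\ell+1,2\ell+3\}$ with $a\equiv2\pmod4$. The criterion then applies to both $(a,b)$ and $(pa+1,pb-1)$.

**Step 3: the coefficients of $\eta$ lie in $\mathbb F_r$.** If $p\nmid a(b+1)$, then passing from $(a,b)$ to $(a-1,b+1)$ changes $\Lambda$ by $\bar\alpha_0-\alpha_0$. Two such admissible pairs exist in the following cases:

- if $p$ is odd or $\tau$ is even, by (i), with $a+b=\tau+r-1$;
- if $p=2$ and $\tau\ge P^{20}$ is odd, by (i), with $a+b=\tau$;
- if $p=2$, $\epsilon=-1$, and $\tau<P^{20}$ is odd, by (ii), with $(a,b)=(\tau,0)$.

So $\eta_\nu\in\mathbb F_r$, except possibly when $p=2$ and $\nu<P^{20}$ is odd.

In this remaining case, first let $\nu\ge3\ell+3$. Take the pair from (iii). The pair $(b,a)$ is also admissible, since $rJ=J$. By (3),

$$\sum_{i<20\kappa}(\alpha_i-\bar\alpha_i)(a_i-b_i)=0 .$$

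For $1\le i<20\kappa$ we have $\nu_i\ge2^{m-i}>P^{20}$, so $\alpha_i\in\mathbb F_r$. Since $a_0\ne b_0$, we get $\alpha_0\in\mathbb F_r$.

Thus, for $p=2$, the polynomial $\eta-\bar\eta$ contains only even powers, of degree at most $3\ell+3<2Q$. It is the square of a polynomial of degree less than $Q$. It vanishes on $K$, so it is zero.

**Step 4: the degree of $\eta$.** Let $\nu\ge w\ell+3$. Take $a+b=\tau$ with $a<r/p$ and $p\nmid b$, and compare $(a,b)$ with

$$(a',b')=\big(a+(p-1)r/p,\ \ b-1+r/p\big).$$

Since $b<r/2$, exactly three digits change. By Step 3, $\Lambda$ changes by $-\alpha_{m-1}-\alpha_0+\alpha_{m-1}=-\alpha_0$. Both pairs can be made admissible:

- for $\tau\ge P^{20}$, use (i);
- for smaller $\tau$ and $\epsilon=-1$, use (ii) with $b=1$;
- for smaller $\tau$ and $\epsilon=1$, use (iii) and $p(a'+b'r)\equiv(pa+1)+(pb-1)r$.

Hence $\eta_\nu=0$. It follows that $\eta=(X^Q-X)\Psi$, where $\Psi\in\mathbb F_r[X]$ and $\deg\Psi\le w\ell+3-Q\le16D$.

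**Step 5: the values on $K$.** Form $\tilde\eta(X,Y)$ from $\eta$ by replacing each $X^j$ with

$$\theta X^{\lceil j/2\rceil}Y^{\lfloor j/2\rfloor}+\bar\theta X^{\lfloor j/2\rfloor}Y^{\lceil j/2\rceil},$$

and let $\tilde F=\tilde\eta(X,X^r)/s$. The numerator takes values in $\mathbb F_r$ on $\mathbb F_q$, so $\tilde F$ has relative trace zero on $\Omega$. The difference $F-\tilde F$ is a polynomial of degree less than $P^{210}$. By $(**)$, its trace is $c$ everywhere.

For $a\in K$, we have $\tilde F(a)=-\partial_X\tilde\eta(a,a)$. Its relative trace is

$$-(\partial_X+\partial_Y)\tilde\eta(a,a)=-\eta'(a)=\Psi(a).\qquad∎$$

We can now describe the nearly constant characters. Recall that $h=\prod_{\beta\in\mathbb F_r\setminus K}(X-\beta)$.

**Lemma 6.** *Let $B\subseteq K\setminus A$ and $\mathfrak m=h^2\prod_{\beta\in B}(X-\beta)$. Let $\chi$ be a character of $G(\mathfrak m,d)$ such that*

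$$\sum_{x\in\Omega}|\chi(X-x)-c|^2<P^{211}$$

*for some $|c|=1$. Then $\chi$ comes from a character of $G(h^2,d)$. For this character, there are a constant $c_0$ and a polynomial $\Psi\in\mathbb F_r[X]$ of degree at most $16D$ such that*

$$\chi(X-x)=\begin{cases}c_0,&x\in\Omega,\\ c_0\,e\big(\operatorname{Tr}_{\mathbb F_r/\mathbb F_p}\Psi(x)\big),&x\in K.\end{cases}$$

*Proof.* The power $\chi'=\chi^{P^{11}}$ defines a character of $G(s,\lfloor d/P^{11}\rfloor)$, and

$$\sum_{x\in\Omega}|\chi'(X-x)-c^{P^{11}}|^2\le P^{233}.$$

By Lemma 3, $\chi'=\psi_\lambda$ for some $\lambda$. But $\chi'(f)$ does not depend on the component $f(a)$ for $a\in A$. So $\lambda$ is trivial, and $\chi'=1$.

Thus $\chi$ has $p$-power order, and it ignores the components at $B$, whose order is $q-1$. Its values are $P^{11}$-th roots of unity. Let $c_0$ be such a root closest to $c$. Every other root is at distance at least $2/P^{11}$ from $c$. Hence $\chi(X-x)=c_0$ for all but at most $P^{233}$ points of $\Omega$.

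Write $\chi=\chi_h\chi_\infty$ according to the two factors of the group. The maps $f\mapsto f'(\beta)/f(\beta)$ identify the $p$-part of $(\mathbb F_q[X]/h^2)^*$ with a power of $\mathbb F_q$. Therefore

$$\chi_h(X-x)=e\big(\operatorname{Tr}(\eta/s)(x)\big)\qquad(x\in\Omega\cup K),$$

where $\deg\eta<r$ and $\eta$ vanishes on $K$.

*Claim.* Let $\chi_1$ be a character of the second factor with $\chi_1(1-xu)=e(\phi(x))$ for all $x\in\mathbb F_q$, where $\phi$ takes values in $\mathbb F_p$. Then $\phi=\operatorname{Tr}F_1$, with $\deg F_1\le d$ and $F_1(0)=0$.

By duality, it suffices to show that $\phi$ is orthogonal to every $(z_x)\in\mathbb F_p^{\mathbb F_q^*}$ with $\sum_xz_xx^j=0$ for $1\le j\le d$. Let $\zeta$ be a $p$-adic root of unity of order $q-1$, and identify its powers with $\mathbb F_q^*$. The product of the distinct minimal polynomials of $\zeta,\dots,\zeta^d$ over $\mathbb Z_p$ divides $\sum_iz_{\zeta^i}X^i$ modulo $p$. So $z$ has a lift $(\tilde z_i)$ over $\mathbb Z_p$ with $\sum_i\tilde z_i\zeta^{ij}=0$ for $1\le j\le d$. Taking logarithms shows that

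$$\prod_i(1-\zeta^iu)^{\tilde z_i}\equiv1\pmod{u^{d+1}}.$$

Reducing modulo $p$ and applying $\chi_1$ proves the claim.

Let $p^a$ be the least power of $p$ such that $\chi_\infty(1-xu)^{p^a}=1$ for all $x\in\mathbb F_q$. Suppose $a\ge2$. Since $\chi_h^p=1$, the claim gives

$$\chi(X-x)^{p^{a-1}}=\chi_\infty(1-xu)^{p^{a-1}}=e(\operatorname{Tr}F_1(x))\qquad(x\in\Omega),$$

with the second equality valid on all of $\mathbb F_q$. Thus $\operatorname{Tr}F_1$ is constant outside at most $P^{233}+r$ points. By $(**)$ and $F_1(0)=0$, it is identically zero. This contradicts the choice of $a$.

So $a\le1$, and the claim applies to $\chi_\infty$ itself. Then $\chi(X-x)=e(\operatorname{Tr}F(x))$ on $\Omega\cup K$, with $F$ as in Lemma 5. That lemma completes the proof. ∎

### H. The converse implication

For a yes-instance, take $Z$ from Lemma 2(a), and let $f_Z=\prod_{a\in Z}(X-a)$. Put $B=K\setminus(A\cup Z)$, and define $\mathfrak m$ as in Lemma 6. Let $\tau\in G(\mathfrak m,d)$ have image $g/f_Z$ in $G(h^2,d)$, and component $1/f_Z(\beta)$ at each $\beta\in B$.

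We apply Lemma 1 to the classes of $X-x$ with $x\in\Omega\setminus\{x_0\}$, and to the size $n-|Z|$.

- By Lemma 6, we may take $\Theta=P^{211}-4$.
- We have $\ln|G(\mathfrak m,d)|=O(P^{210}\ln P)$ and $\rho=R+o(1)$, so the numerical condition holds.
- For a flat character, Lemma 6 and Lemma 2(a) give

$$\chi(\tau)=c_0^{\,n-|Z|}\,e\Big(-\operatorname{Tr}_{\mathbb F_r/\mathbb F_p}\sum_{a\in Z\cup H}\Psi(a)\Big)=c_0^{\,n-|Z|}.$$

Hence some sample $I\subseteq\Omega\setminus\{x_0\}$ of size $n-|Z|$ has product class $\tau$. Put

$$f=f_Z\prod_{x\in I}(X-x),\qquad\varphi=(g-f)/h.$$

Then $\varphi$ is a polynomial of degree less than $k$. It agrees with $y$ on $I$, on $Z\cap A$, on $B$, and on $\mathbb F_r\setminus K$. Its deficiency is therefore at most $2|Z\setminus A|\le2t$.

### I. Conclusion

Let $\Delta=|\mathcal D|-T+2t$. A yes-instance gives $\operatorname{dist}(y)\le\Delta$. By Subsection F, a no-instance gives $\operatorname{dist}(y)>\Delta+2t$. The construction is deterministic and takes polynomial time, and $t\ge q^{1/5000}$. Finally,

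$$|\mathcal D|-k-(\Delta+2t)=T-k-4t\ge d-4t\ge q^{21/40}/4 .$$

This proves Proposition 2. A polynomial $\varphi$ certifies that $\operatorname{dist}(y)\le\Delta$, so Proposition 1 follows. ∎

## V. Auxiliary results

### A. Motivations

The selection problem in [1] measures only the mismatch of moments, by an arbitrary distance function. In odd characteristic, the first stage of the proof also gives a result of this form, with one characteristic and a small field.

### B. Definitions

**Definition 4.** *Let $\rho$ be a nonnegative function on pairs of tuples that is zero exactly on equal tuples. In the* moment selection problem*, we are given a finite field $\mathbb F$, a population $A\subseteq\mathbb F$, a size $n$, and a target $(m_1,\dots,m_D)$. We must find $Z\subseteq A$ of size $n$ for which $(\pi_1(Z),\dots,\pi_D(Z))$ is $\rho$-closest to the target.*

### C. Results

**Proposition 3.** *For every $\rho$ and every fixed odd prime $p$, the moment selection problem over fields of characteristic $p$ is NP-hard, even when $|\mathbb F|\le|A|^{10}$.*

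### D. Proof of Proposition 3

Apply the construction of Lemma 2 to an instance of Exact Cover [14], but include the marked cells in $A$. Take $\mathbb F=K$, $n=\lfloor5P/2\rfloor$, and $m_j=-\pi_j(H)$. Since $|A|>P$, the bound on $|\mathbb F|$ holds.

If an exact cover exists, the proof of (a) gives a sample at distance zero. We only need to choose the sizes $|Y_l|$ so that $|Z|=n$.

Conversely, a sample at distance zero gives $\Gamma_j=0$ for $1\le j\le D$. All coefficients $\lambda_c$ then vanish, so the 0–1 assignment $(c_\nu)$ satisfies every equation modulo $p$. Each left side lies between 0 and 3, and $p$ is odd, so the equations hold over the integers. The sets $C_x$ with $V_{x1}=1$ form an exact cover. ∎

## VI. Conclusions

Over finite fields, the difficulty of selecting a sample does not depend on huge values or on a designed population. It is present when each field element occurs once and only the data vary. In coding terms, decoding full-length Reed–Solomon codes is NP-complete at every fixed rate and in every fixed characteristic, over fields whose degree is a multiple of 400.

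The constants were not optimized, and the results are asymptotic. The proof uses subfields in an essential way, so it leaves open the case of full-length codes over prime fields.
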